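# The Price of Maximal Order in Class Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A hierarchy of classes described by sets of properties can be asked to meet three demands of increasing strength. It should reproduce the data, it should display every inclusion between its nodes, and its hidden nodes should be intersections of known classes. We determine what these demands cost in edges. If pairwise incomparable classes are reproduced by a graph of depth $D$ with $s$ edges, then all three demands can be met with $6s^{2-1/D}$ edges. The exponent is optimal for every $D\ge2$. Moreover, the step from the first demand to the second, and the step from the second to the third, can each force the whole increase, however the hidden nodes are chosen. Without a bound on the depth, both gaps are nearly quadratic.

## 1. Introduction

We study the size of the partial order representation introduced in [4]. There a class is a set of properties, and a collection of classes is represented by a directed graph in which every class reaches exactly its own properties. Hidden nodes stand for general classes and allow a shared group of properties to be stored once. A *good* graph must be free of redundancy and must have *maximal order*: whenever one node has all the properties of another, a path must show it. The SIPO algorithm of [4] looks for hidden nodes by repeatedly intersecting known classes.

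Maximal order is what allows the graph to be read as a taxonomy, but it works against sharing. A hidden node introduced for some classes may happen to lie inside many others, and it must then be connected to all of them. One could try to avoid this by splitting the node, enlarging it, or adding further nodes to carry the new connections. We therefore ask: *if the data have a small graph, must they have a small good graph?*

The answer is no, and we find the exact exponent. Suppose that the data have a graph of depth $D$ with $s$ edges.

- There is always a good graph with at most $6s^{2-1/D}$ edges whose hidden nodes are intersections (Theorem 1).
- For some data, every good graph, of any depth, needs $s^{2-1/D-o(1)}$ edges (Theorem 2).
- For some data the given graph is already good, and yet every good graph made of intersections needs $s^{2-1/D-o(1)}$ edges (Theorem 3).

By the last statement, any method that selects its hidden classes among intersections can miss the smallest good graph by a nearly linear factor.

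The intersections of known classes form the concept lattice [2], which has long been used to design inheritance hierarchies [3]. Constraints close to those of [4] appear in [10], and the minimization of edges in class graphs is studied in [7]. Every graph that reproduces the data maps into the concept lattice (see [15]), so passing to intersections costs nothing in *nodes*. We know of no earlier determination of its cost in edges.

A graph that only has to reproduce the data is a rectifier network, or OR-circuit [8, 5]. Our lower bound uses three ideas from that area. The first is the charging argument of Nechiporuk, Mehlhorn and Pippenger [11, 9, 12] for matrices without large all-one submatrices. The second is the use of Kronecker products to separate circuit models, as in [1]. The third is that sets over a small universe can have an inclusion pattern which is hard for every network. It underlies the gap between a matrix and its complement found by Jukna and Sergeev [5], following Katz [6]; see also [14]. In a similar spirit, a fixed family of sets of total size $s$ can have $\Theta(s^2/\log^2s)$ inclusions [16, 13].

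These results concern a prescribed pattern. If known classes may contain one another, a hard pattern can simply be planted among them. We work under the assumption of [4, Section 3] that they do not. The data then prescribe no inclusions between classes, and the designer chooses every hidden node after seeing the data. The main work is to show that all useful choices are expensive.

Section 2 defines the three kinds of graphs, and Section 3 gives the algorithm behind the upper bound. Section 4 proves the lower bound for good graphs. Section 5 derives the lower bound for intersections by duality.

## 2. Networks and Good Graphs

**Definition 1** A *system* $\Gamma$ is a finite set of classes $c$, each with a finite set $P_c$ of at least two properties, such that $P_c\not\subseteq P_{c'}$ whenever $c\ne c'$. Its *size* is $n=|\Gamma|+|\bigcup_cP_c|$.

**Definition 2** A *network* for $\Gamma$ is a directed acyclic graph whose sources are the classes, whose sinks are the properties, and in which $c$ reaches a property $x$ iff $x\in P_c$. The other nodes are *hidden*. The *depth* is the largest number of edges on a path.

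Every node is considered to reach itself. We write $R_v$ for the set of properties that $v$ reaches, and $\Gamma_v$ for the set of classes that reach $v$. Definition 2 is the data consistency constraint of [4], after discarding nodes that no class reaches.

**Definition 3** A network is a *good graph* if it satisfies the following constraints.

1. Maximal order: if $R_w\subseteq R_v$, then $v$ reaches $w$.
2. Vertex minimality: distinct nodes other than properties have distinct sets $\Gamma_v$.
3. Edge minimality: no edge has its endpoints joined by a longer path.

It is an *intersection graph* if, in addition, $R_v$ is an intersection of sets $P_c$ for every hidden $v$.

By acyclicity, constraint 1 makes the sets $R_v$ distinct. A good graph is thus the Hasse diagram of these sets under inclusion. Properties are exempt from constraint 2, as they are in Figure 1 of [4], where several properties belong to exactly the same classes.

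Let $\mathrm{net}_D(\Gamma)$ be the least number of edges in a network of depth at most $D$. Let $\mathrm{good}(\Gamma)$ and $\mathrm{int}(\Gamma)$ be the corresponding minima for good graphs and intersection graphs, with no bound on the depth. The *two-level graph*, which joins each class directly to its properties, is an intersection graph. Hence

$$\mathrm{good}(\Gamma)\le \mathrm{int}(\Gamma)\le n^2/4. \tag{1}$$

## 3. Hierarchy Completion Algorithm

Keeping a hidden node may cost one edge for every other node. Dropping a node of small out-degree costs little. Algorithm 1 balances these two costs.

---

**Algorithm 1** Completion of a network

**Input:** a network of depth at most $D$ with $s$ edges, for a system of size $n$.

**Output:** an intersection graph for the same system.

1. If $s>n^{1+1/D}$, return the two-level graph.
2. Contract every hidden node with $|\Gamma_v|=1$ into its class. Then contract every hidden node with $|R_v|=1$ into its property. Discard loops and repeated edges.
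3. Select the hidden nodes of out-degree greater than $n^{1/D}$. For each of them compute $\bar R_v=\bigcap\{P_c: R_v\subseteq P_c\}$.
4. Return the Hasse diagram of the family consisting of the singletons, the sets $P_c$ and the sets $\bar R_v$.

---

**Lemma 1** Step 2 produces a network for the same system, without increasing the depth or the number of edges. Each remaining hidden node has $|\Gamma_v|\ge2$ and $|R_v|\ge2$.

**Proof** The nodes with $\Gamma_v=\{c\}$ are all reached from $c$, and no edge enters this set from outside. Contracting the set therefore leaves $c$ a source, lengthens no path, and preserves reachability among the surviving nodes. The second contraction is symmetric. □

**Theorem 1** Algorithm 1 returns an intersection graph with at most $3sn^{1-1/D}$ edges. In particular,

$$\mathrm{good}(\Gamma)\le\mathrm{int}(\Gamma)\le 6\,\mathrm{net}_D(\Gamma)^{2-1/D}.$$

**Proof** If the algorithm stops at step 1, the output has at most $n^2\le sn^{1-1/D}$ edges. Assume that it continues.

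By Lemma 1, each $\bar R_v$ has at least two elements and lies in at least two classes. Since classes are incomparable, it is a proper subset of every class containing it. Each set in step 4, other than a singleton, is the intersection of the classes containing it and so is determined by them. This gives vertex minimality. The other two constraints hold in any Hasse diagram.

The number $h$ of selected nodes satisfies $h\le s/n^{1/D}\le n$. At most $h(n+h)\le2sn^{1-1/D}$ edges of the output therefore meet a hidden node.

Any other edge joins a class $c$ to a property $x$. Consider a path from $c$ to $x$ in the contracted network. It contains no selected node $v$, since otherwise $\{x\}\subsetneq\bar R_v\subsetneq P_c$ and the edge would be absent. So it has at most $D-1$ hidden nodes, each of out-degree at most $n^{1/D}$. There are at most $s$ choices for its first edge, and hence at most $sn^{(D-1)/D}$ such paths.

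Adding the two counts gives the first claim. The second follows because $n\le2s$. □

## 4. Lower Bound for Good Graphs

In this section we construct systems for which the exponent in Theorem 1 is attained. We outline the argument in 4.1, make three random choices in 4.2, define the system in 4.3 and count edges in 4.4.

### 4.1. Setting

We need only one consequence of maximal order.

**Definition 4** A network is *class-complete* if each class $c$ reaches every hidden node $v$ with $R_v\subseteq P_c$.

The system has two kinds of classes. *Base classes* force any small network to contain many substantially different hidden nodes. *Probes* contain these nodes accidentally, in a pattern that permits little sharing of edges.

For $D=2$, take $t$ disjoint groups of $t$ properties, each group shared by $t$ base classes. A network must either spend about $t^3$ edges or create a sizeable node inside most groups. We hash the properties into a small range and add about $t^2$ probes, each of which omits a random set of hash values. The probes are cheap to represent, because the range is small. However, connecting them to the nodes they contain costs about $t^3$ edges.

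For larger $D$ the useful nodes can have many shapes. We sort them into few *types* and provide probes for each type.

Fix $D\ge2$ and $k\ge1$, and assume that $K=Dk$ exceeds a sufficiently large absolute constant. Put

$$L=K^3,\qquad a=K^5,\qquad q=a^K,\qquad t=q^k,\qquad N=t^D=q^K.$$

Since $\ln q=5K\ln K$ and $\ln N=5K^2\ln K$, we have

$$2\ln N\le L,\qquad L\ln q+\ln N\le a/2,\qquad 2eL/a\le 1/e. \tag{2}$$

All losses below will be powers of $q=N^{1/K}$. We write $[m]=\{1,\dots,m\}$ and call the elements of $\Sigma=[q]$ *letters*. Let $X=(\Sigma^k)^D$. An element $x\in X$ is a word of length $K$, divided into *blocks* $x_1,\dots,x_D$. Its letter in position $p\in[K]$ is $\pi_p(x)$.

### 4.2. Random Choices

We use Chernoff's bound in the following form: a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 2** There are sets $S_b\subseteq\Sigma$, indexed by $b\in\Sigma^k$, such that:

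- **a.** $|S_b|\ge q/a$ for every $b$.
- **b.** If $\tau\ge a$ is an integer and $B\subseteq\Sigma$ has $|B|\le L\tau$, then fewer than $a$ indices $b$ satisfy $|S_b\cap B|\ge\tau$.

**Proof** Put each letter in each $S_b$ independently with probability $2/a$. Part a fails with probability at most $Ne^{-q/(4a)}<1/2$.

For fixed $\tau,B,b$, the probability that $|S_b\cap B|\ge\tau$ is at most

$$\binom{L\tau}{\tau}(2/a)^\tau\le(2eL/a)^\tau\le e^{-\tau}.$$

There are at most $q^{L\tau}$ nonempty choices of $B$, and at most $N^a\le N^\tau$ sets of $a$ indices. By (2), part b fails with probability at most

$$\sum_{\tau\ge a}q^{L\tau}N^\tau e^{-a\tau}\le\sum_{\tau\ge a}e^{-a\tau/2}<1/2.\qquad\square$$

**Lemma 3** For every set $Z$ with $|Z|\le N$ there is a map $\phi:Z\times\Sigma\to[q^5]$ with the following property. For each $B\subseteq[q^5]$ with $|B|\le q^3$, fewer than $q^3$ elements $z$ have $\phi(z,\sigma)\in B$ for at least $a$ letters $\sigma$.

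**Proof** Choose $\phi$ uniformly at random. It suffices to consider $|B|=q^3$. For fixed $B$, a given $z$ has $a$ such letters with probability at most $\binom qa q^{-2a}\le q^{-a}$. These events are independent for different $z$. The probability of failure is therefore at most

$$q^{5q^3}N^{q^3}q^{-aq^3}=q^{(5+K-a)q^3}<1.\qquad\square$$

**Lemma 4** Let $f_1,\dots,f_r:X\to[q^5]$, where $1\le r\le D$, and let $2\le\tau_j\le q^2$ be integer thresholds. There are sets $W_1,\dots,W_N\subseteq X$, each a union of level sets of $(f_1,\dots,f_r)$, such that:

- **a.** If $Y\subseteq X$ has $|f_j(Y)|\le2\tau_j$ for all $j$, then $Y\subseteq W_i$ for at least $N/q$ indices $i$.
- **b.** If $U\subseteq W_i$ for at least $q^3$ indices $i$, then $|f_j(U)|\le L\tau_j$ for all $j$.

**Proof** Obtain $B_{ij}$ from $[q^5]$ by deleting each value with probability $1/\tau_j$, all choices being independent. Let

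$$W_i=\{x: f_j(x)\in B_{ij}\text{ for all }j\}.$$

A set $Y$ as in part a lies in $W_i$ with probability at least $\prod_j(1-1/\tau_j)^{2\tau_j}\ge16^{-D}\ge2/q$. This event depends on $Y$ only through its $r$ images, for which there are at most $2^{Dq^5}$ choices. Part a thus fails with probability at most $2^{Dq^5}e^{-N/(4q)}<1/2$.

If part b fails, then for some $j$ a set of $L\tau_j$ values lies in $B_{ij}$ for $q^3$ indices $i$. For a fixed $j$ and a fixed set of values, this has probability at most $(Ne^{-L})^{q^3}\le e^{-Lq^3/2}$. Part b thus fails with probability at most $Dq^{5Lq^2}e^{-Lq^3/2}<1/2$. □

### 4.3. The System

Let $M=\{2,\dots,D-1\}$ index the middle blocks. This set is empty when $D=2$. For $u\in X$ define

$$X_u=\{x\in X:\ x_1=u_1,\ \text{ and }x_l\in(S_{u_l})^k\text{ for all }l\in M\}.$$

The last block plays no role in this condition, either for $u$ or for $x$.

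For $J\subseteq M$, let $z_J(x)=(x_l)_{l\in[D-1]\setminus J}$. Fix a map $\phi_J$ given by Lemma 3, with $Z$ the range of $z_J$.

**Definition 5** A *type* $\theta$ consists of:

1. a set $J\subseteq M$;
2. for each $l\in J$, a position $p_l$ in block $l$ and a threshold $\tau_l\in\{a,2a,4a,\dots\}$ with $\tau_l\le q$;
3. a position $p\in[K]$.

The number of types is at most

$$K(1+k\log_2q)^{D-2}\le a^{D-1}\le q. \tag{3}$$

For each type, apply Lemma 4 to the maps $\pi_{p_l}$, $l\in J$, with thresholds $\tau_l$, together with the map

$$g_\theta(x)=\phi_J\big(z_J(x),\pi_p(x)\big)$$

with threshold $q^2$. Call the resulting sets $W_{\theta,1},\dots,W_{\theta,N}$.

**Definition 6** The system $\Gamma_{D,k}$ has a *base class* with properties $X_u$ for every $u\in X$. It has a *probe of type* $\theta$ with properties $W_{\theta,i}$ for every $(\theta,i)$ such that $W_{\theta,i}\neq\emptyset$. In addition, each class $c$ receives a private property $e_c$ that belongs to no other class.

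The private properties make the classes incomparable. The size of the system lies between $N$ and $3qN$.

**Lemma 5** $\mathrm{net}_D(\Gamma_{D,k})\le2q^{D+4}N$.

**Proof** For the base classes use $D-1$ hidden layers, each a copy of $(\Sigma^k)^{D-1}$.

- Join class $u$ to the node $(u_1,\dots,u_{D-1})$ of layer 1.
- For $l\in M$, join the node $y$ of layer $l-1$ to all nodes of layer $l$ obtained by replacing $y_l$ with a word in $(S_{y_l})^k$.
- Join the node $y$ of layer $D-1$ to the $t$ properties $(y,x_D)$.

Class $u$ then reaches exactly $X_u$. This part has depth $D$ and at most $DN$ edges.

The maps of a type have at most $q^{D-2}q^5=q^{D+3}$ nonempty joint level sets. Give each level set a node joined to its members, and join each probe of that type to the level sets it contains. This takes at most $N+q^{D+3}N$ edges per type, in depth 2.

Finally, join every class to its private property and delete all nodes that no class reaches. By (3), the total is at most

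$$DN+q(N+q^{D+3}N)+(q+1)N\le2q^{D+4}N.\qquad\square$$

### 4.4. Counting Edges

Fix any class-complete network for $\Gamma_{D,k}$, and let $E$ be its number of edges. Put

$$T=Nt^{D-1}=N^{2-1/D}.$$

**Definition 7** Let $\theta$ be a type. An *address* is a pair $\alpha=((b_l)_{l\in J},z)$, where $b_l\in\Sigma^k$ and $z$ is in the range of $z_J$. A set $Y\subseteq X$ *witnesses* $\alpha$ if:

1. $\pi_{p_l}(Y)\subseteq S_{b_l}$ and $\tau_l\le|\pi_{p_l}(Y)|<2\tau_l$ for all $l\in J$;
2. $|z_J(Y)|\le q$;
3. $\pi_p$ takes at least $a$ values on $\{x\in Y:z_J(x)=z\}$.

An address is *occupied* if it is witnessed by $R_v$ for some hidden node $v$.

We first use the base classes to show that many addresses are occupied.

**Lemma 6** If $E<T/(2q^3)$, then some type has at least $T/(2q^2N)$ occupied addresses.

**Proof** Consider the pairs $(u,x)$ with $x\in X_u$. By Lemma 2a their number is at least

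$$Nt\,(q/a)^{k(D-2)}\ge T/q.$$

For each pair choose a path from $u$ to $x$. Assign the pair to the first edge $(v',v)$ of this path with $e_u\notin R_v$, and put $Y=R_v$. Then $x\in Y\subseteq X_u$. The edge determines $u$, since $e_u$ is the only private property in $R_{v'}$.

Let $J$ be the set of those $l\in M$ for which some position in block $l$ takes at least $a$ values on $Y$. Call the nonempty level sets of $z_J$ on $Y$ the *fibres* of $Y$. Block 1 is constant on $Y$, and every other position recorded by $z_J$ takes fewer than $a$ values. So $Y$ has at most $a^K=q$ fibres.

Discard the pair if the fibre containing $x$ has at most $q$ elements. Each edge accounts for at most $q^2$ discarded pairs. By the assumption on $E$, at least $T/(2q)$ pairs remain.

Give each remaining pair a type as follows. Use the set $J$ just defined. For $l\in J$, choose a position $p_l$ of block $l$ taking at least $a$ values on $Y$, and the threshold with $\tau_l\le|\pi_{p_l}(Y)|<2\tau_l$. The fibre containing $x$ has more than $a^K$ elements, so we may choose a position $p$ taking at least $a$ values on it.

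For this type, $Y$ witnesses the address $((u_l)_{l\in J},z_J(x))$. The node $v$ is hidden, because it has an incoming edge and $|R_v|>1$. Thus the address is occupied.

By (3), some type is given to at least $T/(2q^2)$ pairs. An address of this type fixes $D-1$ of the $2D$ blocks of $(u,x)$, and the equation $u_1=x_1$ fixes one more. Each address therefore arises from at most $t^D=N$ pairs. □

Next we show that a node shared by many probes can serve only a few addresses. Call a node *$\theta$-popular* if at least $q^3$ probes of type $\theta$ reach it.

**Lemma 7** If $w$ is $\theta$-popular, then at most $q^4$ addresses of type $\theta$ are witnessed by subsets of $R_w$.

**Proof** The set $U=R_w$ lies in several classes, so it contains no private property. Hence $U\subseteq W_{\theta,i}$ for at least $q^3$ indices $i$. Lemma 4b gives

$$|\pi_{p_l}(U)|\le L\tau_l\quad(l\in J),\qquad |g_\theta(U)|\le Lq^2\le q^3.$$

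Suppose that $Y\subseteq U$ witnesses $((b_l)_{l\in J},z)$. Condition 1 of Definition 7 gives $|S_{b_l}\cap\pi_{p_l}(U)|\ge\tau_l$. By Lemma 2b there are fewer than $a$ choices for each $b_l$.

Condition 3 gives at least $a$ letters $\sigma$ with $\phi_J(z,\sigma)\in g_\theta(U)$. By Lemma 3 there are fewer than $q^3$ choices for $z$. The number of addresses is therefore at most $a^Dq^3\le q^4$. □

**Lemma 8** Every class-complete network for $\Gamma_{D,k}$ has at least $N^{2-1/D}/(2q^{10})$ edges.

**Proof** We may assume that $E<T/(2q^3)$. Take the type $\theta$ given by Lemma 6. For each occupied address $\alpha$, choose a hidden node $v_\alpha$ such that $Y_\alpha=R_{v_\alpha}$ witnesses it. These nodes need not be distinct.

By Definition 7,

$$|\pi_{p_l}(Y_\alpha)|<2\tau_l\quad(l\in J),\qquad |g_\theta(Y_\alpha)|\le|z_J(Y_\alpha)|\cdot|\Sigma|\le q^2.$$

Lemma 4a shows that at least $N/q$ probes of type $\theta$ contain $Y_\alpha$. By class-completeness they all reach $v_\alpha$. Hence there are at least $T/(2q^3)$ pairs $(c,\alpha)$ in which a probe $c$ of type $\theta$ reaches $v_\alpha$.

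For such a pair, $v_\alpha$ is $\theta$-popular, because $N/q\ge q^3$. The source $c$ is not. A path from $c$ to $v_\alpha$ therefore has an edge $(w',w)$ such that $w$ is $\theta$-popular and $w'$ is not. Charge the pair to this edge.

Consider the pairs charged to a fixed edge $(w',w)$. Their probes reach $w'$, so there are fewer than $q^3$ choices for $c$. Their addresses satisfy $Y_\alpha\subseteq R_w$, so by Lemma 7 there are at most $q^4$ choices for $\alpha$. Thus $q^7E\ge T/(2q^3)$. □

**Theorem 2** For every $D\ge2$ and $\epsilon>0$ there are arbitrarily large $s$ and systems $\Gamma$ such that

$$\mathrm{net}_D(\Gamma)\le s\qquad\text{and}\qquad\mathrm{good}(\Gamma)\ge s^{2-1/D-\epsilon}.$$

**Proof** Take $\Gamma=\Gamma_{D,k}$. Good graphs are class-complete, so Lemmas 5 and 8 give

$$\mathrm{net}_D(\Gamma)\le s:=2N^{1+(D+4)/K},\qquad \mathrm{good}(\Gamma)\ge\tfrac12N^{2-1/D-10/K}. \tag{4}$$

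Now let $k\to\infty$ with $D$ fixed. □

**Corollary 1** There are systems of size $n\to\infty$ that have networks with $n^{1+o(1)}$ edges, while every good graph has at least $n^{2-o(1)}$ edges.

**Proof** Take $D=k\to\infty$ in (4), and recall that $N\le n\le3qN$. □

For these systems, hidden nodes compress the data almost to linear size. Under maximal order, by (1), no choice of hidden nodes improves on the two-level graph by more than a factor $n^{o(1)}$.

## 5. Lower Bound for Intersection Graphs

A good graph is class-complete, but it need not remain so when classes and properties exchange roles. An intersection graph does remain so. We use this difference to separate the two.

Start with the network $G$ of Lemma 5 for $\Gamma=\Gamma_{D,k}$. By the procedure in 6.1, we may assume that its nodes other than classes have distinct sets $R_v$.

**Definition 8** The graph $G^*$ is obtained from $G$ as follows.

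1. Reverse every edge.
2. For every node $v$ of $G$ that is not a class, add a new sink $m_v$, its *marker*, and the edge $(v,m_v)$.
3. Delete every edge whose endpoints are joined by a longer path.

The sources of $G^*$ are the properties $x$ of $\Gamma$, which we now write $x^*$. Let $\Gamma^*$ have these sources as its classes, with $P_{x^*}$ the set of sinks reached from $x^*$.

The set $P_{x^*}$ contains the private marker $m_x$ and at least one class of $\Gamma$, so $\Gamma^*$ is a system. For $c\in\Gamma$ we have

$$c\in P_{x^*}\iff x\in P_c. \tag{5}$$

**Lemma 9** $G^*$ is a good graph for $\Gamma^*$. It has depth at most $D$ and at most $4q^{D+4}N$ edges.

**Proof** Every node that receives a marker has an incoming edge in $G$. So the markers at most double the number of edges. For the same reason, the last edge of a path ending at a marker can be replaced by a reversed edge of $G$. So the depth does not increase.

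Write $R^*_v$ for the set of sinks reached from $v$ in $G^*$, and suppose that $R^*_w\subseteq R^*_v$. If $w$ is a sink, then $v$ reaches it. Otherwise $R^*_w$ contains $m_w$ and a class of $\Gamma$. Then $v\ne m_w$ and $v$ reaches $m_w$, necessarily through $w$. This proves maximal order.

The classes of $\Gamma^*$ that reach a non-sink node $v$ are the $x^*$ with $x\in R_v$, and these sets are distinct. This proves vertex minimality. Step 3 gives edge minimality. □

**Lemma 10** $\mathrm{int}(\Gamma^*)\ge N^{2-1/D}/(2q^{10})$.

**Proof** Let $H$ be an intersection graph for $\Gamma^*$. Delete every node that reaches no $c\in\Gamma$, which includes all the markers, and reverse the remaining edges. By (5), the result $H'$ is a network for $\Gamma$. We claim that it is class-complete.

Let $v$ be hidden in $H'$, and let $A$ be the set of properties it reaches there. All ancestors of $v$ in $H$ survive the deletion, so $A=\{x:x^*\text{ reaches }v\text{ in }H\}$. By maximal order in $H$, these $x^*$ are exactly the classes that contain the property set of $v$ in $H$. That set is an intersection of classes, so it equals

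$$\bigcap_{x\in A}P_{x^*}.$$

If $A\subseteq P_c$, then (5) puts $c$ in this intersection. Hence $v$ reaches $c$ in $H$, and $c$ reaches $v$ in $H'$. This proves the claim, and Lemma 8 applies to $H'$. □

**Theorem 3** For every $D\ge2$ and $\epsilon>0$ there are arbitrarily large $s$ and systems with a good graph of depth at most $D$ and at most $s$ edges, for which every intersection graph has at least $s^{2-1/D-\epsilon}$ edges. There are also systems of size $n\to\infty$ with

$$\mathrm{good}(\Gamma)=n^{1+o(1)}\qquad\text{and}\qquad\mathrm{int}(\Gamma)=n^{2-o(1)}.$$

**Proof** Apply Lemmas 9 and 10 with $s=4N^{1+(D+4)/K}$. For the first claim, let $k\to\infty$ with $D$ fixed. For the second, let $D=k\to\infty$ and note that the size of $\Gamma^*$ lies between $N$ and $2s$. □

A good graph is a network, so Theorem 1 shows that the exponent in Theorem 3 is optimal as well. Our examples are obtained by random choice, and we have not determined the subpolynomial factors in either gap.

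## 6. Appendix

### 6.1. Removing Equivalent Nodes

We show how to make the sets $R_v$ distinct over all nodes other than classes, without increasing the depth or the number of edges of a network.

Define the *height* of a node as the length of a longest path starting at it in the original network. Group the nodes other than classes by their sets $R_v$, and choose a node of least height in each group. When $R_v$ is a singleton, this is the property itself. Redirect every edge entering a member of a group to the chosen node. Then delete the other members and their outgoing edges.

Every remaining edge strictly decreases the original height. The new graph is therefore acyclic, and its depth has not grown. Each child of a surviving node was replaced by a node with the same original property set, so induction on height shows that all surviving sets $R_v$ are unchanged. Deleting repeated edges, and nodes that no class reaches, gives the required network.
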